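# Removing One Suboptimal Action per State Makes Learning with Zero Inherent Bellman Error Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether regret guarantees for episodic reinforcement learning with low inherent Bellman error survive when the learner is forbidden to play some bad actions. First we show that they do not. We construct MDPs with zero inherent Bellman error and known dynamics, on which ELEANOR has regret $\widetilde O(Hd\sqrt K)$, where $H$ is the horizon, $d$ the feature dimension and $K$ the number of episodes. After at most one strictly suboptimal action is removed from each state, every algorithm has linear regret for $\exp(\Omega(\min\{d^{1/6},H^{1/2}\}))$ episodes. Removing actions is harmless in low-rank MDPs and when all policies have linear action values, so this gives an exponential separation from both frameworks. Second we determine the cost of the restriction in deterministic systems. If the action features at each state have affine dimension at most $n$, the number of actions is fixed at $2^n$ or more, and $d,H\le D$, then the exponent of $D$ in the sample complexity lies between $n-1$ and $n+1$ for every $n\ge3$. The upper bound comes from a variant of ELEANOR whose extra regret does not depend on $K$. Upper bounds for stochastic transitions with few actions remain open.

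## 1 Introduction

Exploration with linear function approximation is known to be statistically tractable under three standard conditions. The first is that the MDP has low rank (Jin et al., 2020). The second is that every policy has a linear action-value function (Lattimore et al., 2020; Weisz et al., 2023). The third is that the linear class is closed under the Bellman operator, that is, the *inherent Bellman error* vanishes (Munos & Szepesvári, 2008). Following Zanette et al. (2020), we call the last two the *LSPI conditions* and the *LSVI conditions*, after least-squares policy and value iteration.

**Exploration with low inherent Bellman error.** Zanette et al. (2020) showed that the LSVI conditions generalize low rank and are incomparable with the LSPI conditions. Their algorithm ELEANOR has regret $\widetilde O(Hd\sqrt K)$ and accommodates state-dependent action sets. Polynomial-time algorithms followed for constantly many actions (Golowich & Moitra, 2024), for deterministic transitions (e.g., Mhammedi et al., 2026), and for general finite action sets under a coefficient bound (Fan, 2026). In terms of polynomial sample complexity, the three conditions have so far looked alike.

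**Action masks.** An agent is often not allowed to try everything. A safety shield (Alshiekh et al., 2018) or an elimination rule (Zahavy et al., 2018) may veto actions at the current state. We consider a very mild form of this: the veto is announced before the agent acts, and it applies only to strictly suboptimal actions. The optimal policies and values are unchanged, and the veto carries correct information about them. One would expect it to help, and under the first two conditions it leaves the known guarantees intact.

**Lower bounds with masked actions.** We show that under the LSVI conditions one veto per state can make learning exponentially hard. We also show that with $A$ actions the cost can be $D^{\lfloor\log_2A\rfloor-1-o(1)}$, where $D$ bounds $d$ and $H$. Thus ELEANOR's guarantee cannot be extended to masked problems by any algorithm, even at the price of polynomial factors in $d$, $H$ and $A$. For deterministic transitions we give an algorithm that matches the exponent of the second construction up to an additive constant.

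The closest earlier results are the exponential lower bounds for linear $Q^\star$ of Weisz et al. (2021; 2022) and Wang et al. (2021). Their exponents are better than ours, but they apply to a much larger class and say nothing about how close a hard instance can be to satisfying the LSVI conditions. Reboul et al. (2026) study a different masking model, in which the learner can attempt an invalid action and is then sent to a cemetery state. Seemingly helpful changes are known to cause harm in semi-random graph models (Blum & Spencer, 1995; Moitra et al., 2016), and our masks are an analogue of those adversaries.

**Core ideas.** From Weisz et al. (2021) and Wang et al. (2021) we borrow the plan of hiding a reward behind a long sequence of leaks. In their instances the leak is built into the dynamics. Ours must come from the mask alone, because the unmasked problem is learnable.

Two ingredients make this possible: 1) (*bundles*) a state may hold several tokens that are kept or dropped independently, which preserves linear backups although the number of bundles is exponential; 2) (*persistent errors*) tokens are claims about a secret, and a false claim almost always produces false claims, so that keeping a whole bundle is suboptimal unless the secret was guessed exactly. The second ingredient adapts the soundness argument of Lund et al. (1992) and the polynomial designs of Nisan & Wigderson (1994).

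## 2 Notation

An MDP has horizon $H$, finite action sets $\mathcal A_t(s)$, expected rewards $r_t(s,a)$ and transition kernels $p_t(s,a)$. We write $Q_t^\pi,V_t^\pi,Q^\star_t,V^\star_t$ for its value functions, and

$$\mathcal T_tQ(s,a)=r_t(s,a)+\mathbb E_{s'\sim p_t(s,a)}\max_{a'\in\mathcal A_{t+1}(s')}Q(s',a')$$

for its Bellman operator. Given features $\phi_t(s,a)\in\mathbb R^d$, set

$$Q_t(\theta)(s,a)=\phi_t(s,a)^\top\theta,\qquad V_t(\theta)(s)=\max_{a\in\mathcal A_t(s)}\phi_t(s,a)^\top\theta .$$

Both are zero at $t=H+1$. If the learner follows $\pi_k$ from the starting state $s_{1k}$ in episode $k$, then $\mathrm{Regret}(K)=\sum_{k\le K}(V^\star_1-V_1^{\pi_k})(s_{1k})$. The unit vector of coordinate $p$ is $e_p$.

## 3 Linear Value Function Frameworks under Action Masks

**Definition 1 (Zero Inherent Bellman Error).** Fix sets $\mathcal B_1,\dots,\mathcal B_H\subseteq\mathbb R^d$ and $\mathcal B_{H+1}=\{0\}$. We write $\mathcal I=0$ if for every $t\le H$ and $\theta\in\mathcal B_{t+1}$ there is $\mathring\theta_t(\theta)\in\mathcal B_t$ with

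$$\mathcal T_tQ_{t+1}(\theta)=Q_t(\mathring\theta_t(\theta)).$$

In that case $Q^\star_t=Q_t(\theta^\star_t)$, where $\theta^\star_{H+1}=0$ and $\theta^\star_t=\mathring\theta_t(\theta^\star_{t+1})$.

**Assumption 1 (Normalization).** For every $t\le H$:

- $|Q^\pi_t|\le1$ for all $\pi$, and $\|\phi_t\|_2\le1$;
- for $\theta\in\mathcal B_{t+1}$, the sampled reward plus $V_{t+1}(\theta)(s')$ is $1$-sub-Gaussian around its mean;
- $\mathcal B_t$ is compact, lies in the ball of radius $\sqrt d$, and contains a neighborhood of the origin.

Apart from the neighborhood requirement, this is the assumption of Zanette et al. (2020). Their Theorem 1 states that under it and $\mathcal I=0$, ELEANOR has regret $\widetilde O(Hd\sqrt K)$ with high probability.

**Definition 2 (Benign Mask).** A *mask* specifies a set $\mathcal F_t(s)\subsetneq\mathcal A_t(s)$ of forbidden actions at each state. It is *benign* if $Q^\star_t(s,a)<V^\star_t(s)$ for all $a\in\mathcal F_t(s)$. Its *size* is $\max_{t,s}|\mathcal F_t(s)|$.

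The mask is fixed before learning starts. On reaching $s$, the learner sees $\mathcal F_t(s)$ and must play an action outside it. The learner knows the features of all actions, including forbidden ones. The symbols $\mathcal T_t$, $V_t(\theta)$ and $\mathcal I$ refer to the unmasked MDP. A benign mask leaves an optimal policy available, so the benchmark in the regret does not change.

**Properties.** Two of the three frameworks are indifferent to masks.

**Proposition 1 (Low Rank and LSPI Conditions Survive Masking).** *If an MDP is low rank, or satisfies the LSPI conditions, then the same holds after any mask is applied. The guarantees of Jin et al. (2020) and Weisz et al. (2023), respectively, carry over unchanged.*

The LSVI conditions are different, because they concern a maximum over the whole action set. Their failure after masking would not by itself imply hardness: the learner can still evaluate that maximum, and so can still compute exactly linear backups. The question is whether it can collect the data it needs.

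## 4 Main Result: Regret Lower Bound

**Theorem 1 (Main Result).** *For every integer $n\ge2$ there is a finite class of MDPs with $d\le64n^6$ and $H=2n^2+1$, each equipped with a mask, such that:*

1. *All members have the same features, transitions and starting state. They differ only in the deterministic reward at step $H$.*
2. *Every member satisfies Assumption 1 and has $\mathcal I=0$.*
3. *Every mask is benign and has size one. Each forbidden action is suboptimal by at least $1/(4n^3)$.*
4. *For every algorithm that obeys the mask and every $K\le e^n/4$, some member has $\mathbb E\,\mathrm{Regret}(K)\ge K/4$.*

Without the masks, ELEANOR has regret $\widetilde O(n^8\sqrt K)$ on this class. Read in the other direction, the theorem exhibits an exponentially hard problem that becomes easy once one useless action is added to each state.

The mask follows a single rule. Certain states have a designated action, and it is withheld exactly when it is not optimal. The learner therefore receives extra information, and the entire loss comes from having to obey it. An efficient algorithm for the LSVI conditions must sometimes play an action it has just been told is suboptimal.

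**Batch assumptions.** One message of Zanette et al. (2020) is that an assumption from the batch literature is enough for exploration. Batch value iteration needs closure only near $Q^\star$: if each backup is fitted to uniform accuracy $r/H$, the iterates stay within distance $r$ of $Q^\star$. Our construction shows that exploration needs more.

**Corollary 1 (Local Closure Is Not Enough).** *For the parameters of Theorem 1, there is a class of ordinary MDPs with known features and known action sets such that each member has $\mathcal I=0$ with respect to the nonempty sets*

$$\mathcal B_t=\{\theta:\|Q_t(\theta)-Q_t^\star\|_\infty\le 1/(8n^3)\},$$

*and every algorithm has expected regret at least $K/4$ on some member whenever $K\le e^n/4$.*

Here the learner does not know the centers of the sets $\mathcal B_t$. The corollary is in the spirit of the separation between online and generative access of Wang et al. (2021), with local closure in place of a suboptimality gap.

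## 5 Lower Bounds with Few Actions

Theorem 1 uses exponentially many actions. To understand small action sets we use the following parameter.

**Definition 3 (Action Dimension).** The *action dimension* of an MDP is the largest affine dimension of a set $\{\phi_t(s,a):a\in\mathcal A_t(s)\}$.

With $A$ actions it is at most $\min\{d,A-1\}$. When the features are affine in a control vector, it is at most the number of controls.

**Theorem 2 (Lower Bound with Few Actions).** *For all integers $n\ge2$ and $\ell\ge1$ there are an integer $D$ with $n^\ell\le D\le(n\ell)^{O(n+\ell)}$ and a finite class of MDPs with $d,H\le D$, each equipped with a mask, such that:*

1. *All members have the same features, deterministic transitions and starting state. They differ only in the Bernoulli reward at step $H$.*
2. *Every member satisfies Assumption 1, has $\mathcal I=0$, has at most $2^n$ actions per state, and has action dimension at most $n$.*
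3. *Every mask is benign and has size one.*
4. *For every algorithm that obeys the mask and every $K\le\frac12D^{\,n-1-2n^2/\ell}$, some member has $\mathbb E\,\mathrm{Regret}(K)\ge K/4$.*

For fixed $n$ and growing $\ell$, regret is linear for $D^{n-1-o(1)}$ episodes. Any given polynomial bound is therefore violated with a constant number of actions. Taking $\ell=4n$ instead gives $D^{\Omega(\log D/\log\log D)}$ episodes with $D^{o(1)}$ actions.

## 6 Algorithm and Upper Bound

We make two changes to ELEANOR. Parameters contradicted by an observed mask are cut from the planning program, and the executed policy is greedy among the allowed actions. The regression targets still maximize over *all* actions, which keeps the backups linear.

Let $s_{ti},\phi_{ti},r_{ti}$ be the state, feature and reward at step $t$ of episode $i$, and set

$$\Sigma_{tk}=I+\sum_{i<k}\phi_{ti}\phi_{ti}^\top,\qquad \beta_k=\sqrt{d\ln(1+k/d)+2\ln(H/\delta)}+\sqrt d .$$

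**Definition 4 (Planning Program with Cuts).** In episode $k$, maximize $\max_{a\notin\mathcal F_1(s_{1k})}\phi_1(s_{1k},a)^\top\bar\theta_1$ over $\bar\theta_t\in\mathcal B_t$, subject to:

- for all $t$, $\|\bar\theta_t-\hat\theta_t\|_{\Sigma_{tk}}\le\beta_k$, where
$$\hat\theta_t=\Sigma_{tk}^{-1}\sum_{i<k}\phi_{ti}\big(r_{ti}+V_{t+1}(\bar\theta_{t+1})(s_{t+1,i})\big);$$
- for all $t\ge2$ and $i<k$, no action in $\mathcal F_t(s_{ti})$ maximizes $\phi_t(s_{ti},\cdot)^\top\bar\theta_t$.

**Algorithm 1 (ELEANOR with Cuts).** In each episode $k$, find a feasible point $(\bar\theta_{tk})_t$ whose objective is within $1/\sqrt k$ of the supremum, or use zero parameters if there is none. At step $t$, play an allowed action maximizing $\phi_t(s_{tk},\cdot)^\top\bar\theta_{tk}$.

**Theorem 3 (Upper Bound for Deterministic Transitions).** *Suppose Assumption 1 holds, $\mathcal I=0$, and the transitions are deterministic but unknown. Suppose there are at most $A$ actions per state and the action dimension is at most $n$. For any benign mask, of any size, and any starting states, with probability at least $1-\delta$ Algorithm 1 satisfies, for all $K$,*

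$$\mathrm{Regret}(K)\le\underbrace{\widetilde O(Hd\sqrt K)}_{\text{estimation term}}+\underbrace{2H(2dA^2)^n}_{\text{masking term}} .$$

Fix $n\ge3$ and $A\ge2^n$, and let $d,H\le D$. By Theorem 3, $\widetilde O(D^{n+1})$ episodes bring the average regret below $1/4$. By Theorem 2, $D^{n-1-o(1)}$ episodes are necessary for infinitely many $D$.

The best earlier bound we know for this class uses only the linearity of $Q^\star$. It is the $\mathrm{poly}((dH/\varepsilon)^A)$ query bound of Weisz et al. (2022) for $\varepsilon$-optimal planning. Here the exponent is the action dimension, and the masking term does not depend on the accuracy. As with ELEANOR, we make no claim of computational efficiency.

## 7 Proof Overview

### 7.1 Linear backups from bundles

Features are probability vectors over a small set of tokens. Suppose a state holds $n$ tokens, and each may be kept or exchanged for a known lottery $\kappa$. The maximum over the $2^n$ actions separates:

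$$V(\theta)=\frac1n\sum_{p\text{ in the bundle}}\max\{\theta_p,\kappa^\top\theta\}.$$

This is linear in the token weights, whatever the bundle, which gives $\mathcal I=0$. Forbidding the action "keep everything" couples the $n$ choices.

### 7.2 Suboptimality of the forbidden action

The secret is a polynomial of degree less than $n$, and a token claims its value at one point. The learner repeatedly proposes a polynomial consistent with its current claim and receives a bundle of $n$ points on it. Only true claims are rewarded at the end.

A false claim rarely leads to a true one, so a slowly decreasing lottery is always worth more than a false claim. Keeping everything is thus optimal only when the proposal equals the secret.

### 7.3 Loss of information

Unless it guesses the secret, the learner must drop at least a $1/n$ fraction of its tokens in every round. After $n^2$ rounds a claim reaches the final reward with probability at most $e^{-n}$. Each observed mask excludes just one candidate polynomial. Neither source of information is useful in subexponential time.

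### 7.4 Regret bound

With deterministic transitions, $\mathcal I=0$ forces the polytopes of action features to share at most $d\binom A2$ edge directions. This leaves at most $(2dA^2)^n$ essentially different ways in which the greedy action can be forbidden at a given step. The cuts prevent any of them from occurring twice. All other episodes obey the usual optimistic analysis.

## 8 Conclusion

Zero inherent Bellman error permits efficient exploration, but the guarantee depends on the freedom to play suboptimal actions. Withholding one per state can cost an exponential number of episodes, which cannot happen under low rank or the LSPI conditions. In deterministic systems, the action dimension determines the worst-case exponent of this cost to within one. We do not know whether Theorem 3 extends to stochastic transitions, or whether polynomially many actions suffice for an exponential lower bound.

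## A On Action Masks

**Proof of Proposition 1.** At each state, replace every forbidden action by a copy of the first allowed action, with the same feature, reward and transition. This gives an ordinary MDP equivalent to the masked one.

The low-rank identities $r_t(s,a)=\phi_t(s,a)^\top\theta^R_t$ and $p_t(\cdot\mid s,a)=\phi_t(s,a)^\top\psi_t(\cdot)$ hold pair by pair, so they persist. Every policy of the new MDP corresponds to a policy of the original one with the same action values, so the LSPI conditions persist too. No norm bound changes.

Both cited algorithms query features only at visited states. At those states the new features can be computed from the observed mask. ∎

## B Lower Bounds

### B.1 Common Ingredients

In both constructions the coordinates of $\mathbb R^d$ are called *tokens*. They include an absorbing winning token $\top$ and an absorbing losing token $\bot$. All features are probability vectors. The only reward comes at step $H$ and lies in $\{0,1\}$. We take $\mathcal B_t=[-1,1]^d$. Assumption 1 then holds, with sub-Gaussianity following from Hoeffding's lemma.

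An episode consists of $L$ rounds and a final step. For $1\le j\le L+1$ define

$$\rho_j=\frac{L-j+1}{2L}\in[0,\tfrac12],\qquad\kappa_j=\rho_je_\top+(1-\rho_j)e_\bot .$$

A token dropped in round $j$ is replaced by the lottery $\kappa_j$.

**Lemma 1 (Reference Run).** *Let $\{M_b\}$ be a finite class of masked problems with returns in $[0,1]$ and optimal value $1$. Let $M_0$ be an environment in which no policy has expected return above $1/2$. Suppose that, for uniformly random $b$, the runs of an algorithm in $M_0$ and $M_b$ can be coupled so that they differ within $K$ episodes with probability at most $1/4$. Then $\mathbb E\,\mathrm{Regret}(K)\ge K/4$ for some $b$.*

*Proof.* Averaged over $b$, the expected total reward in $M_b$ is at most $K/2+K/4$. ∎

### B.2 Proof of Theorem 1

**Rewards, dynamics and featurization.** Let $L=n^2$ and let $q$ be the power of two in $[4n^3,8n^3)$. The secret $b$ is a polynomial of degree less than $n$ over $\mathbb F_q$. The tokens are $\top$, $\bot$ and the *claims* $(x,y)\in\mathbb F_q^2$, so $d=q^2+2\le64n^6$. A claim is *true* if $b(x)=y$.

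The states $\top$ and $\bot$ are absorbing, with one action and features $e_\top$ and $e_\bot$. The remaining states behave as follows, for $j=1,\dots,L$.

- *Step $2j-1$ (propose).* The state is a claim $(x,y)$, and the actions are the polynomials $c$ of degree less than $n$ with $c(x)=y$. For $j=1$ there is a single starting state, where every polynomial of degree less than $n$ is available. The feature of $c$ is $\frac1q\sum_{x'}e_{(x',c(x'))}$. The next state is a uniformly random set $G$ of $n$ points on the graph of $c$.
- *Step $2j$ (keep or drop).* The state is a set $G$ of $n$ claims with distinct first coordinates. The actions are the subsets $S\subseteq G$, with
$$\phi_{2j}(G,S)=\frac1n\sum_{p\in S}e_p+\frac{n-|S|}n\,\kappa_j .$$
The next state is a token drawn from this vector.
- *Step $H=2L+1$.* The state is a token $p$, with one action and feature $e_p$. The reward is $w_b(p)$, where $w_b$ is the indicator of $\top$ and the true claims.

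Only the last reward depends on $b$, which proves item 1.

**Computation of the inherent Bellman error.** At step $H$ the backup has parameter $w_b$. At step $2j$ the feature is the law of the next state, so the backup of $\theta$ has parameter

$$\mathring\theta_{2j}(\theta)_p=V_{2j+1}(\theta)(p).$$

For step $2j-1$, note that $V_{2j}(\theta)(G)=\frac1n\sum_{p\in G}\max\{\theta_p,\kappa_j^\top\theta\}$. Each point on the graph of $c$ belongs to $G$ with probability $n/q$. The backup therefore has parameter

$$\mathring\theta_{2j-1}(\theta)_p=\begin{cases}\max\{\theta_p,\kappa_j^\top\theta\}&\text{if $p$ is a claim,}\\ \theta_p&\text{if }p\in\{\top,\bot\}.\end{cases}\tag{1}$$

These formulas hold for every $\theta\in\mathbb R^d$ and map $[-1,1]^d$ into itself. This proves item 2.

**Optimal values.** Clearly $\top$ has value $1$ and $\bot$ has value $0$. We claim that for $1\le j\le L$,

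$$V^\star_{2j+1}(p)=1\ \text{ for true }p,\qquad V^\star_{2j+1}(p)\le\rho_j-\frac1{4L}\ \text{ for false }p.\tag{2}$$

For $j=L$ this holds because $\rho_L=1/(2L)$.

Assume (2) for $j$. By (1), proposing $c$ at step $2j-1$ has optimal action value $\alpha+(1-\alpha)\rho_j$, where $\alpha$ is the fraction of points at which $c$ and $b$ agree. At a true claim, and at the starting state, $c=b$ is available and has value $1$. At a false claim every available $c$ differs from $b$, so $\alpha<n/q\le1/(4L)$. For $j\ge2$ the value of a false claim is thus at most

$$\rho_j+\frac1{4L}=\rho_{j-1}-\frac1{4L}.$$

This proves (2) by backward induction, and shows that the starting state has value $1$.

**The mask.** At step $2j$, forbid $S=G$ exactly when $G$ contains a false claim. By (2), dropping that claim improves the action value by at least $\frac1n\cdot\frac1{4L}=1/(4n^3)$. This proves item 3.

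**Regret calculation.** Let $M_0$ have the same dynamics, always forbid $S=G$, and reward only $\top$. A trajectory reaches $\top$ only through a lottery, and it plays at most one. Every policy in $M_0$ therefore has expected return at most $1/2$. In each round the next state is a claim with conditional probability at most $1-1/n$. An episode thus ends at a claim with probability at most $(1-1/n)^L\le e^{-n}$.

Run the algorithm in $M_0$ and $M_b$ with the same randomness, where $b$ is uniform and independent of the run in $M_0$. The two runs agree until the run in $M_0$ either visits a set $G$ of true claims or ends an episode at a true claim.

A fixed $G$ lies on exactly one of the $q^n$ polynomials, and a fixed claim is true with probability $1/q$. The runs therefore differ within $K$ episodes with probability at most

$$K\big(Lq^{-n}+e^{-n}/q\big)\le Ke^{-n}.$$

Here we used $Lq^{-n}\le4^{-n}n^{2-3n}\le e^{-n}/2$ and $q\ge2$. Lemma 1 gives item 4. ∎

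### B.3 Proof of Corollary 1

Replace each state $G$ by two copies with the same features and transitions. The copy $G^+$ has all actions, and $G^-$ lacks $S=G$. In the MDP for $b$, a proposal leads to $G^+$ if all claims in $G$ are true, and to $G^-$ otherwise.

The features and action sets no longer depend on $b$. The observations and the function $Q^\star$ are those of the masked problem, so the regret bound of Theorem 1 applies.

Let $r=1/(8n^3)$ and suppose $\|Q_{2j}(\theta)-Q^\star_{2j}\|_\infty\le r$. If $G^-$ can be entered, the missing action is suboptimal by at least $2r$. Its feature appears at $G^+$, so

$$\phi_{2j}(G,G)^\top\theta\le V^\star_{2j}(G)-r\le\max_{S\ne G}\phi_{2j}(G,S)^\top\theta .$$

The backup of $\theta$ is therefore still given by (1). Backups at the other steps are unaffected. Finally, the Bellman operator is nonexpansive in the supremum norm, so every backup of a function within $r$ of $Q^\star_{t+1}$ is within $r$ of $Q^\star_t$. ∎

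### B.4 Proof of Theorem 2

Three changes are needed. The state now records the whole distribution over tokens, which makes the transitions deterministic. The proposal is entered one bit at a time. Errors are propagated by linear combinations of claims.

**Parameters.** Let $q\ge2$ be the smallest power of two with $q\ge4n^2\ell\log_2q$. Then $n\le q\le(n\ell)^{O(1)}$. Set

$$Y=\mathbb F_q^\ell,\qquad m=|Y|,\qquad\nu=\log_2m,\qquad L=n^2\nu,\qquad D=q^{\ell+n+2}.$$

Note that $q\ge4L$. Identify $Y$ with the binary strings of length $\nu$.

The secret is $b=(b_1,\dots,b_n)\in Y^n$. A *claim* is a pair $(x,y)\in\mathbb F_q^n\times Y$, and it is *true* if $y=b(x):=\sum_ix_ib_i$. The tokens are:

- $\top$ and $\bot$;
- an odd copy and an even copy of every claim;
- *work tokens* $(i,u)$, where $1\le i\le n$ and $u$ is a binary string of length at most $\nu$.

The work tokens with first entry $i$ form *slot* $i$. In total $d=2+2q^nm+n(2m-1)\le D$.

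**Rewards, dynamics and featurization.** A state is a probability vector $z$ over tokens. The starting state puts all weight on the odd copy of the true claim $(0,0)$.

Round $j$ reads the copy of the claims with the parity of $j$ and writes to the other copy. It processes the claims $p=(x,y)$ in a fixed order, spending $n\nu+2$ steps on each. Tokens not mentioned in a step are left in place.

1. *Split* (one step, one action). The weight of $p$ is divided equally among the tokens $(i,\text{empty string})$, $1\le i\le n$.
2. *Propose* ($n\nu$ steps, two actions each). For each slot in turn, the learner appends $\nu$ bits to its string, one per step.
3. *Keep or drop* (one step, $2^n$ actions). The learner chooses $S\subseteq\{1,\dots,n\}$. For $i\notin S$, the weight of slot $i$ is distributed according to $\kappa_j$. For $i\in S$, the weight of $(i,u)$ is divided equally among the $q$ claims
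$$(x+\lambda\epsilon_i,\ y+\lambda u),\qquad\lambda\in\mathbb F_q,$$
where $\epsilon_i$ is the $i$-th unit vector of $\mathbb F_q^n$.

The state space at each step consists of the vectors reachable by these moves. Before step $H$, the feature of an action is the state it leads to. At step $H$ there is one action, with feature $z$. Its reward is Bernoulli with mean $z^\top w_b$, where $w_b$ is the indicator of $\top$ and the true claims.

Since $n\nu+2\le L\le q/4$, we have $H=Lq^nm(n\nu+2)+1\le D$. At every step the feature is an affine function of at most $n$ action bits, so the action dimension is at most $n$.

**Computation of the inherent Bellman error.** In every state, all slots have equal weight, and each slot has at most one token of positive weight. At step $t<H$, each token $p$ has a set $U_t(p)$ of one or two probability vectors by which it can be replaced. Tokens of positive weight that have two options lie in different slots, so they are controlled by different action bits. Hence

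$$V_t(\theta)(z)=z^\top g_t(\theta),\qquad g_t(\theta)_p=\max_{\mu\in U_t(p)}\mu^\top\theta.\tag{3}$$

The same identity holds at $t=H$ with $g_H(\theta)=\theta$.

The feature at step $t-1$ is the state at step $t$, so $\mathring\theta_{t-1}=g_t$. This map sends $[-1,1]^d$ into itself. The backup at step $H$ has parameter $w_b$. Thus $\mathcal I=0$, and items 1 and 2 hold.

**Optimal values.** By (3), $V^\star_t(z)=z^\top v_t$, where $v_H=w_b$ and $v_t=g_t(v_{t+1})$. Call $v_t(p)\in[0,1]$ the value of token $p$.

We show by backward induction that a claim waiting to be processed in round $j$ has value $1$ if it is true and $\rho_j$ if it is false. For $j=L+1$, meaning the final step, this is the definition of $w_b$.

Consider the keep-or-drop step for $p=(x,y)$ in round $j\le L$. Call $(i,u)$ *correct* if $p$ is true and $u=b_i$. The claim it produces for a given $\lambda$ is true exactly when

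$$(y-b(x))+\lambda(u-b_i)=0 .$$

This holds for all $\lambda$ if the token is correct, and for at most one $\lambda$ otherwise. Keeping a correct token therefore has value $1$. Keeping an incorrect one has value at most

$$\frac1q+\rho_{j+1}\le\rho_j-\frac1{4L},\tag{4}$$

whereas dropping it has value $\rho_j$. If $p$ is true, the learner can make every slot correct, so $p$ has value $1$. If $p$ is false, every slot is incorrect, so $p$ has value $\rho_j$. This completes the induction. In particular, the starting state has value $1$.

**The mask.** At a keep-or-drop step, forbid $S=\{1,\dots,n\}$ exactly when the slots have positive weight and some slot is incorrect. By (4), this mask is benign, which proves item 3.

**Regret calculation.** Let $M_0$ forbid this action whenever the slots have positive weight, and let its final reward have mean $z_\top$. Weight reaches $\top$ only through the lotteries, so $z_\top\le1/2$. In $M_0$ each round multiplies the total weight on claims by at most $1-1/n$. The final weight on claims is thus at most $e^{-L/n}=e^{-n\nu}\le m^{-n}$.

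Take $b$ uniform. Couple the runs in $M_0$ and $M_b$ by sharing the algorithm's randomness and the uniform variables that generate the rewards. In an episode on which the runs have agreed so far, the final rewards differ with probability at most $m^{-n}$.

The masks can differ only when the $n$ proposed strings equal $b$. The run in $M_0$ is independent of $b$ and makes at most $Lq^nm$ proposals per episode. The runs therefore differ within $K$ episodes with probability at most

$$K(Lq^nm+1)m^{-n}\le\tfrac12Kq^{n+1}m^{1-n}.$$

This is at most $1/4$ when

$$K\le\tfrac12q^{(n-1)\ell-n-1}=\tfrac12D^{n-1}q^{-(n^2+2n-1)} .$$

Since $n^2+2n-1\le2n^2$ and $q\le D^{1/\ell}$, this range contains every $K\le\frac12D^{n-1-2n^2/\ell}$. Lemma 1 gives item 4. ∎

## C ELEANOR with Cuts

Throughout this appendix the hypotheses of Theorem 3 are in force. Say that episode $k$ is *blocked at step* $t\ge2$ if some forbidden action maximizes $\phi_t(s_{tk},\cdot)^\top\bar\theta_{tk}$ over $\mathcal A_t(s_{tk})$.

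### C.1 Number of Blocked Episodes

Fix $t\ge2$, and consider only states $s$ that are the successor of some pair at step $t-1$. Let $P(s)$ be the convex hull of the features at $s$. Its support function is $h_s(\theta)=V_t(\theta)(s)$. Golowich & Moitra (2024) and Fan (2026) also study Bellman closure through these polytopes.

**Lemma 2 (Few Edge Directions).** *There is a set $E$ of at most $d\binom A2$ nonzero vectors such that every edge of every $P(s)$ is parallel to a member of $E$.*

*Proof.* If $s$ is the successor of $(s^-,a^-)$, then for $\theta\in\mathcal B_t$,

$$h_s(\theta)=\phi_{t-1}(s^-,a^-)^\top\big(\mathring\theta_{t-1}(\theta)-\mathring\theta_{t-1}(0)\big).$$

Choose at most $d$ pairs whose features span all features at step $t-1$, and call their successors $s^1,s^2,\dots$. Each $h_s$ is then a linear combination of the $h_{s^i}$ on $\mathcal B_t$. By positive homogeneity, the same identity holds on $\mathbb R^d$. Let $E$ contain one direction vector for each edge of each $P(s^i)$.

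The support function of a polytope is differentiable at $\theta$ exactly when the maximizing face is a vertex. Every $h_{s^i}$, and hence $h_s$, is therefore differentiable outside $\bigcup_{e\in E}e^\perp$.

Now take an edge of $P(s)$ with direction $f$. The vectors $\theta$ whose maximizing face is that edge form a nonempty relatively open subset of $f^\perp$, on which $h_s$ is not differentiable. Finitely many hyperplanes other than $f^\perp$ cannot cover this set. So $f$ is parallel to some $e\in E$. ∎

The next lemma is the standard deletion–contraction bound for hyperplane arrangements.

**Lemma 3 (Sign Vectors).** *Let $F$ be a finite list of vectors in a finite-dimensional real space. The number $N(F)$ of sign vectors $(\operatorname{sign}\theta(e))_{e\in F}\in\{-,0,+\}^F$, as $\theta$ ranges over linear functionals, is at most $\sum_I2^{|I|}$. The sum is over the linearly independent sublists $I$ of $F$.*

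*Proof.* We use induction on the length of $F$. The empty list gives $1$ on both sides. Let $e$ be the last vector. If $e=0$, deleting it changes neither side.

Otherwise, each sign vector of $F\setminus e$ has at most three extensions to $F$. The functionals realizing it form a convex set, so if it has more than one extension, one of them vanishes on $e$. It is then a sign vector of the list $F/e$, the image of $F\setminus e$ modulo $\mathbb Re$. Hence

$$N(F)\le N(F\setminus e)+2N(F/e).$$

A sublist $I$ is independent in $F/e$ exactly when $I\cup\{e\}$ is independent in $F$, which completes the induction. ∎

**Lemma 4 (Blocked Episodes).** *Among the episodes with a feasible program, at most $(2dA^2)^n$ are blocked at step $t$.*

*Proof.* Let $W(s)$ be the span of the edge directions of $P(s)$. It has dimension at most $n$, and by Lemma 2 it is spanned by $E\cap W(s)$. Define the *type* of a pair $(s,\theta)$ to be

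$$\Big(W(s),\ (\operatorname{sign}e^\top\theta)_{e\in E\cap W(s)}\Big).$$

Suppose $(s,\theta)$ and $(s',\theta')$ have the same type. Then $\theta$ and $\theta'$ have the same sign on every edge of $P(s)$. A vertex is a maximizer exactly when no edge leaving it increases the objective. So $\theta$ and $\theta'$ have the same maximizing face of $P(s)$, and hence the same maximizing actions at $s$.

Let episodes $k<k'$ both be blocked at step $t$. A forbidden action at $s_{tk}$ maximizes $\bar\theta_{tk}$. By the cuts, it does not maximize $\bar\theta_{tk'}$. Therefore $(s_{tk},\bar\theta_{tk})$ and $(s_{tk'},\bar\theta_{tk'})$ have different types.

It remains to count types. By Lemma 3, their number is at most $\sum_{(W,I)}2^{|I|}$, where $W$ ranges over the spaces $W(s)$ and $I$ over the independent subsets of $E\cap W$. Extend $I$ to a basis $J\subseteq E$ of $W$. The pair $(J,I)$ determines $(W,I)$, so the sum is at most

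$$\sum_{J\subseteq E,\ |J|\le n}\ \sum_{I\subseteq J}2^{|I|}=\sum_{j\le n}\binom{|E|}j3^j\le(3|E|+1)^n\le(2dA^2)^n .$$

This proves the lemma. ∎

### C.2 Failure Event and Optimism

Let $\eta_{ti}=r_{ti}-r_t(s_{ti},a_{ti})$, which is conditionally $1$-sub-Gaussian. We use two facts from Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 10–11). After a union bound over $t$, with probability at least $1-\delta$, for all $t$ and $k$,

$$\Big\|\sum_{i<k}\phi_{ti}\eta_{ti}\Big\|^2_{\Sigma_{tk}^{-1}}\le d\ln(1+k/d)+2\ln(H/\delta).\tag{5}$$

Moreover, deterministically,

$$\sum_{k\le K}\|\phi_{tk}\|^2_{\Sigma_{tk}^{-1}}\le2d\ln(1+K/d).\tag{6}$$

**Lemma 5 (Optimism).** *When (5) holds, $(\theta^\star_t)_t$ is feasible in every episode $k$. Every feasible point satisfies $\|\bar\theta_t-\mathring\theta_t(\bar\theta_{t+1})\|_{\Sigma_{tk}}\le2\beta_k$ for all $t$.*

*Proof.* Fix $\bar\theta_{t+1}\in\mathcal B_{t+1}$ and write $\mathring\theta=\mathring\theta_t(\bar\theta_{t+1})$. Since the transitions are deterministic, the $i$-th regression target equals $\phi_{ti}^\top\mathring\theta+\eta_{ti}$. Hence

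$$\hat\theta_t-\mathring\theta=\Sigma_{tk}^{-1}\Big(\sum_{i<k}\phi_{ti}\eta_{ti}-\mathring\theta\Big).$$

By (5), $\Sigma_{tk}\succeq I$ and $\|\mathring\theta\|_2\le\sqrt d$, we get $\|\hat\theta_t-\mathring\theta\|_{\Sigma_{tk}}\le\beta_k$. The second statement follows from the triangle inequality.

Taking $\bar\theta_{t+1}=\theta^\star_{t+1}$ shows that $\theta^\star$ satisfies the regression constraints. It satisfies the cuts because the mask is benign. ∎

### C.3 Regret Bound

**Proof of Theorem 3.** Assume (5). By Lemmas 4 and 5, at most $H(2dA^2)^n$ episodes are blocked at some step. Each has regret at most $2$.

In any other episode $k$, the action played at each step $t\ge2$ maximizes $\bar\theta_{tk}$ over all actions. Thus

$$\phi_{tk}^\top\mathring\theta_t(\bar\theta_{t+1,k})=r_t(s_{tk},a_{tk})+\phi_{t+1,k}^\top\bar\theta_{t+1,k},$$

where the last term is zero for $t=H$.

Since $\theta^\star$ is feasible and the optimal actions at $s_{1k}$ are allowed, $V_1^\star(s_{1k})\le\phi_{1k}^\top\bar\theta_{1k}+1/\sqrt k$. Since the transitions are deterministic, $V_1^{\pi_k}(s_{1k})=\sum_tr_t(s_{tk},a_{tk})$. Telescoping and applying Lemma 5 gives

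$$(V^\star_1-V_1^{\pi_k})(s_{1k})\le\frac1{\sqrt k}+\sum_{t=1}^H\phi_{tk}^\top\big(\bar\theta_{tk}-\mathring\theta_t(\bar\theta_{t+1,k})\big)\le\frac1{\sqrt k}+2\beta_k\sum_{t=1}^H\|\phi_{tk}\|_{\Sigma_{tk}^{-1}} .$$

Summing over episodes with Cauchy–Schwarz and (6),

$$\mathrm{Regret}(K)\le2\sqrt K+2\beta_KH\sqrt{2dK\ln(1+K/d)}+2H(2dA^2)^n .$$

Because $\beta_K=\widetilde O(\sqrt d)$, this is the stated bound. ∎
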